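# A Square-Root Bound for Shift Tests of Many Stationary Time Series

Claude

*Autonomous unpublished manuscript*

We ask what becomes of the shift test when $d$ time series are shifted at once, each by its own amount between $-N$ and $N$. Under the null hypothesis, the shifted series are stationary and independent of each other and of any unshifted data. Let $p$ be the fraction of shifts that score at least as high as the observed data. For one series, $\mathbb{P}(p\le\alpha)\le 2\alpha$, but this factor of two grows exponentially with $d$. We prove that nevertheless $\mathbb{P}(p\le\alpha)\le\sqrt{2\alpha}$, for every $d$, every $N$ and every association measure. The bound extends to symmetric unimodal shift distributions and to Monte Carlo sampling. Its exponent is optimal at $N=1$, and for each $N\ge1$ the worst case exceeds $\alpha^{0.65}$ when $\alpha$ is small. A symmetric shift distribution admits a constant-factor correction, valid for all $d$, exactly when its Fourier transform is nonnegative.

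The shift test of Harris (2020) assesses the independence of two autocorrelated series, assuming only that one is stationary. It ranks the observed association among those found after shifting that series, and a correction by a factor of about two makes the rank a valid p-value (see also Yuan and Shou, 2024; Yao and Zhou, 2026). Applications often involve many series. To detect synchrony in a neural population, for example, each spike train in each trial may be displaced by its own random amount (Pipa et al., 2008). The argument for one series then gives a correction of nearly $2^d$, which is soon useless.

Earlier work does not supply a replacement. Platkiewicz et al. (2017) showed that jittering spikes in windows centered on their observed times can inflate the false positive rate. A factor of two suffices when the data and a surrogate are conditionally independent and identically distributed given a latent variable (Barber and Ramdas, 2026, building on Rüschendorf, 1982). Uniform centered shifts lack this property, and Barber and Ramdas show that reversible resampling schemes without it can lose error control altogether.

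Here we prove that centered shifts of independent stationary series retain error control, with a bound that depends on neither the number of series nor the width of the window. The correction is a power of the p-value, and no multiple of it would do. The proof rests on a reverse hypercontractive inequality for the discrete arcsine distribution.

## The test framework

We observe series $Y^1,\dots,Y^d$, and optionally a further series $X$, over $T$ time steps. They may take values in any measurable spaces. The null hypothesis is that $X,Y^1,\dots,Y^d$ are mutually independent and that each $Y^i$ is stationary. The $Y^i$ could be different neurons, or responses on different trials with $X$ holding all the stimuli.

Let $V$ be any measurable real function of segments of length $D=T-2N$, and write $Y[a:b]=(Y_t)_{t=a}^{b-1}$. For a vector of shifts $s=(s_1,\dots,s_d)$, put

$$V_s=V\big(X[N:T-N],\;Y^1[s_1+N:s_1+T-N],\;\dots,\;Y^d[s_d+N:s_d+T-N]\big).$$

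Choose a symmetric distribution $\nu$ on $\{-N,\dots,N\}$ and write $\nu(s)=\prod_i\nu(s_i)$. With $I$ the indicator function, the uncorrected p-value is

$$p=\sum_s \nu(s)\,I(V_s\ge V_0).$$

When $d=1$ and $\nu$ is uniform, rejecting if $p\le\alpha$ is Harris's approximate test.

For uniform $\nu$, Harris's counting argument can be repeated on the cube $\{0,\dots,N\}^d$, any two points of which lie in each other's windows. It gives

$$\mathbb{P}(p\le\alpha)\le\Big(\frac{2N+1}{N+1}\Big)^d\alpha. \tag{1}$$

The first example below attains this bound, so one might expect all error control to be lost as $d$ grows. It is not. Call $\nu$ *unimodal* if $\nu(t)$ does not increase with $|t|$, which includes the uniform case. For every such $\nu$ we prove that, under the null,

$$\mathbb{P}(p\le\alpha)\le\sqrt{2\alpha} \tag{2}$$

(Appendix). Thus $\sqrt{2p}$ is a valid p-value, and rejecting when $p\le\alpha^2/2$ gives a conservative test of level $\alpha$.

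For large $d$ the shifts cannot be enumerated. We can instead draw $B$ independent shift vectors $S^1,\dots,S^B$ from $\nu$ and compute

$$\hat p=\frac{1+\sum_{j=1}^B I(V_{S^j}\ge V_0)}{B+1},$$

which also satisfies (2). An observed value that exceeds all of 799 surrogates is therefore significant at the 0.05 level, however many series were shifted.

### Example

We take uniform shifts with $N=19$, as in Harris (2020). All numbers below are calculated from formulas, without simulation.

First suppose that $d$ neurons each fire once every 20 steps, with independent uniform phases. Let $V$ be 1 if all fire on the first step of the segment, and 0 otherwise. With probability $20^{-d}$ we have $V_0=1$. No other shift then scores 1, so $p=39^{-d}$ and (1) is an equality. For ten neurons the false positive rate is about 795 times its nominal value. This is consistent with (2) because the nominal value is so small.

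Errors also arise at ordinary significance levels. Suppose a stimulus $X_t=\cos(2\pi t/27)$ is presented on $d$ trials. On trial $i$ we record an unrelated rhythm $Y^i_t=\cos(2\pi t/27+\theta_i)$, with independent uniform phases $\theta_i$. Let $V$ be the inner product of stimulus and response over $D=270$ steps, summed over trials. Then $V_s=135\sum_i\cos(2\pi s_i/27+\theta_i)$.

Write $\bar\Phi$ for the standard normal upper tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$. By Theorem 5, $\mathbb{P}(p\le\alpha)$ converges as $d\to\infty$ to approximately $\bar\Phi(0.802\,z_\alpha)$ (**Table 1**). Halving the threshold to 0.025, which suffices for one series, does not give a test of level 0.05.

| Threshold $\alpha$ | Limiting false positive rate | Ratio to $\alpha$ | Bound $\sqrt{2\alpha}$ |
|---|---|---|---|
| 0.05 | 0.094 | 1.9 | 0.32 |
| 0.025 | 0.058 | 2.3 | 0.22 |
| 0.01 | 0.031 | 3.1 | 0.14 |
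| 0.00125 | 0.0077 | 6.1 | 0.05 |
| $10^{-6}$ | $6.9\times10^{-5}$ | 69 | 0.0014 |

**Table 1 | Pooling many rhythmic trials.** The ratio of the true to the nominal error rate diverges as $\alpha\to0$.

### Discussion

We have shown that the uncorrected shift test can be anticonservative by an unbounded factor when many series are shifted, but that $\sqrt{2p}$ remains valid. The correction can be applied to an existing analysis without knowing $d$, $N$ or $V$, provided the stated null and shift distribution apply. At $N=19$ and level 0.05, it is less severe than (1) once $d\ge6$.

The proof requires only that $(V_s)$ be a stationary field on $\mathbb{Z}^d$. It therefore covers shifts of stationary spatial data over a box in any dimension. It also covers spike-centered jitter, under the null that spike times are independent and uniform on a discrete circle.

The loss of a constant factor is caused by negative values of $\hat\nu(\omega)=\sum_t\nu(t)\cos\omega t$. At such a frequency, the surrogates of a rhythm are negatively correlated with the original, so an unusually high observation is compared with an unusually low ensemble. If $\hat\nu\ge0$, a factor of two suffices for every $d$. An analyst who is free to choose $\nu$ may therefore prefer the triangular distribution $\nu(t)\propto N+1-|t|$, although it gives more weight to small shifts. For this particular distribution, the factor of two also follows from Barber and Ramdas (2026).

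One question remains open. No exponent above $1/2$ holds for all $N$, but for a fixed uniform window with $N\ge2$ we show only that the best exponent lies between $1/2$ and $0.65$.

# Appendix

We first prove (2), as the corollary to Theorem 4. The main step is Lemma 3: a stationary set of density $a$ meets a random shift of itself in expected density at least $a^3$. For symmetric product distributions on finite alphabets with positive diagonal, Hązła et al. (2018) obtained bounds $a^C$, with $C$ depending on the distribution. We need a single exponent for all windows.

When $N=1$, Lemma 2 is Borell's (1982) two-point inequality at correlation $-1/3$. Its continuous analogue is a case of the reversed Hardy–Littlewood–Sobolev inequality on the circle (Dou and Zhu, 2015). Our proof uses neither result. The extension to several coordinates is the standard tensorization argument (see Mossel et al., 2013). A bound of the form $\sqrt{2\alpha}$ also appears in Chikina et al. (2017), for the different problem of ranking the first state of a reversible Markov trajectory.

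**Definition.** For $N\ge0$, let $n=2N+1$ and $u_k=\binom{2k}{k}4^{-k}$. For $0\le k,l\le N$, put

$$w_k=u_ku_{N-k},\qquad J_{kl}=\frac1n\,u_{\min(k,l)}\,u_{N-\max(k,l)}.$$

The generating function of $(u_k)$ is $(1-z)^{-1/2}$, so $\sum_{k=0}^m u_ku_{m-k}=1$ for every $m$. Hence

$$\sum_k w_k=1,\qquad \sum_{l-k=t}J_{kl}=\frac1n\quad\text{for } |t|\le N. \tag{3}$$

Thus $w$ is the discrete arcsine distribution, and $J$ is the law of a pair whose difference is uniform on $\{-N,\dots,N\}$.

Write $x_j=j/n$ and $O(x)=x/(1-x)$, and let $r_k=u_{N-k}/u_k$. Since $u_k/u_{k-1}=(2k-1)/(2k)$, for $1\le k\le N$ we have

$$\frac{w_k}{w_{k-1}}=\frac{x_{2k-1}(1-x_{2k-1})}{x_{2k}(1-x_{2k})},\qquad \frac{r_k}{r_{k-1}}=\frac{O(x_{2k})}{O(x_{2k-1})}>1. \tag{4}$$

**Lemma 1.** *Let $N\ge1$ and $0=y_0<y_1<\dots<y_n=1$. Suppose that $O(y_{2k})/O(y_{2k-1})=r_k/r_{k-1}$ for $k=1,\dots,N$. Then*

$$\sum_{k=0}^N w_k\sqrt{n\,(y_{2k+1}-y_{2k})}\le1.$$

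**Proof.** For $0<x<1$ and $0\le\tau<\infty$, let

$$\mu_\tau(x)=\frac{\tau x}{1+(\tau-1)x},$$

and put $\mu_\infty(x)=1$. For every $\tau$, put $\mu_\tau(0)=0$ and $\mu_\tau(1)=1$. The map $\mu_\tau$ multiplies odds by $\tau$. By (4) and the hypothesis, there are therefore numbers $\tau_k$ with $y_{2k-1}=\mu_{\tau_k}(x_{2k-1})$ and $y_{2k}=\mu_{\tau_k}(x_{2k})$.

For arbitrary $(\tau_1,\dots,\tau_N)\in[0,\infty]^N$, define

$$\ell_k=\mu_{\tau_{k+1}}(x_{2k+1})-\mu_{\tau_k}(x_{2k}),\qquad k=0,\dots,N.$$

The values of $\tau_0$ and $\tau_{N+1}$ are irrelevant, as $x_0=0$ and $x_n=1$. The function $G=\sum_k w_k\sqrt{n\ell_k}$ is continuous on the compact set where all $\ell_k\ge0$, and it equals 1 when all $\tau_k=1$. It suffices to show that this point is the only maximizer.

Consider a maximizer. We first check that every $\ell_k$ is positive. They cannot all vanish, since $\ell_0=\dots=\ell_{N-1}=0$ forces $\tau_1=\dots=\tau_N=0$ and then $\ell_N=1$. So if some vanish, there is a $k$ for which exactly one of $\ell_{k-1},\ell_k$ is zero. These are the only two lengths that depend on $\tau_k$.

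If $\ell_{k-1}=0<\ell_k$, then $\tau_k<\infty$ and we increase $\tau_k$ by $\epsilon$. If $\ell_k=0<\ell_{k-1}$, then $\tau_k>0$ and we increase $1/\tau_k$ by $\epsilon$. In either case one term of $G$ gains an amount of order $\sqrt\epsilon$ and the other loses an amount of order $\epsilon$, contradicting maximality. Hence all $\ell_k>0$, which also gives $0<\tau_k<\infty$ for $k=1,\dots,N$.

Fix such a $k$, write $\tau=\tau_k$, and let $L_j=1+(\tau-1)x_{2k-2+j}$ for $j=0,1,2,3$. These four positive numbers form an arithmetic progression with step $(\tau-1)/n$. We have

$$\frac{\partial\mu_\tau(x)}{\partial\tau}=\frac{x(1-x)}{(1+(\tau-1)x)^2}.$$

By the first identity in (4), the equation $\partial G/\partial\tau_k=0$ therefore reduces to

$$\frac{\ell_k}{\ell_{k-1}}=\frac{L_1^4}{L_2^4}. \tag{5}$$

Now choose $k$ so that $\tau_k$ is largest. Because $\mu_\tau(x)$ is nondecreasing in $\tau$,

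$$\ell_{k-1}\ge\mu_\tau(x_{2k-1})-\mu_\tau(x_{2k-2})=\frac{\tau}{nL_0L_1},$$

$$\ell_k\le\mu_\tau(x_{2k+1})-\mu_\tau(x_{2k})=\frac{\tau}{nL_2L_3}.$$

With (5), these give $L_1^3L_3\le L_0L_2^3$. Substituting $L_0=2L_1-L_2$ and $L_3=2L_2-L_1$ shows that

$$L_1^3L_3-L_0L_2^3=(L_2-L_1)^3(L_1+L_2).$$

So $L_2\le L_1$, and the largest $\tau_k$ is at most 1. Choosing the smallest $\tau_k$ reverses each inequality and shows that it is at least 1. Thus all $\tau_k=1$. ∎

**Lemma 2.** *For $f:\{0,\dots,N\}\to[0,\infty)$, write $\|f\|=\big(\sum_k w_kf_k^{2/3}\big)^{3/2}$. For every $N\ge0$ and all such $f$ and $g$,*

$$\sum_{k,l}J_{kl}f_kg_l\ge\|f\|\,\|g\|.$$

**Proof.** Denote the left side by $Q(f,g)$. The case $N=0$ is trivial, and by continuity we may take $f$ and $g$ strictly positive.

We begin with $g=f$. For $0\le k\le N+1$, let

$$F_k=\sum_{j<k}u_jf_j,\qquad R_k=\sum_{j\ge k}u_{N-j}f_j.$$

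For $0\le k\le N$, let $H_k=n\sum_lJ_{kl}f_l$. The term $l=k$ can be placed in either sum, so

$$H_k=u_{N-k}F_k+u_kR_k=u_{N-k}F_{k+1}+u_kR_{k+1}.$$

Define $y_{2k}=u_{N-k}F_k/H_k$ and $y_{2k+1}=u_{N-k}F_{k+1}/H_k$. Then $y_0=0$, $y_n=1$ and

$$y_{2k+1}-y_{2k}=\frac{w_kf_k}{H_k}>0.$$

For $1\le k\le N$, the two expressions for $H$ give $O(y_{2k})=r_kF_k/R_k$ and $O(y_{2k-1})=r_{k-1}F_k/R_k$. The $y_j$ thus satisfy the hypotheses of Lemma 1. Writing $h_k=H_k/(nw_k)$, its conclusion reads

$$\sum_k w_k\sqrt{f_k/h_k}\le1.$$

Also $\sum_k w_kf_kh_k=Q(f,f)$. By Hölder's inequality,

$$\sum_k w_kf_k^{2/3}\le\Big(\sum_k w_kf_kh_k\Big)^{1/3}\Big(\sum_k w_k\sqrt{f_k/h_k}\Big)^{2/3}\le Q(f,f)^{1/3}.$$

This proves $Q(f,f)\ge\|f\|^2$.

For two functions, regard $F_k$ as a linear functional. Since $nJ_{kl}=u_ku_l\,r_{\max(k,l)}$, comparing coefficients gives

$$nQ(f,g)=r_NF_{N+1}(f)F_{N+1}(g)-\sum_{k=1}^N(r_k-r_{k-1})F_k(f)F_k(g).$$

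By (4), each $r_k-r_{k-1}$ is positive. The quadratic $t\mapsto Q(g-tf,g-tf)$ is therefore nonpositive at $t=F_{N+1}(g)/F_{N+1}(f)$. Its leading coefficient is positive, so its discriminant is nonnegative:

$$Q(f,g)^2\ge Q(f,f)\,Q(g,g)\ge\|f\|^2\|g\|^2.$$

As $Q(f,g)\ge0$, the lemma follows. ∎

**Lemma 3.** *Let $(A_s)_{s\in\mathbb{Z}^d}$ be a stationary field with values in $\{0,1\}$ and mean $a$. If $\nu$ is symmetric and unimodal, then*

$$\sum_s\nu(s)\,\mathbb{E}[A_0A_s]\ge a^3.$$

**Proof.** A symmetric unimodal distribution is a mixture of uniform distributions on centered intervals. It therefore suffices to treat shifts that are uniform on a box $\prod_i\{-N_i,\dots,N_i\}$.

For $k,l\in\prod_i\{0,\dots,N_i\}$, let $\mathbf w_k$ and $\mathbf J_{kl}$ be the products of the corresponding one-dimensional quantities, and define $\|\cdot\|$ using $\mathbf w$. We claim that $\sum_{k,l}\mathbf J_{kl}f_kg_l\ge\|f\|\|g\|$ for nonnegative $f$ and $g$. By induction on $d$, summing over all coordinates but the first leaves at least

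$$\sum_{k_1,l_1}J_{k_1l_1}\,\|f(k_1,\cdot)\|\,\|g(l_1,\cdot)\|.$$

Lemma 2, applied to these two sequences of norms, proves the claim.

Now take $f=g=A$, for which $A^{2/3}=A$. Using (3) and stationarity, then the claim, then Jensen's inequality,

$$\sum_s\nu(s)\,\mathbb{E}[A_0A_s]=\mathbb{E}\sum_{k,l}\mathbf J_{kl}A_kA_l\ge\mathbb{E}\Big[\Big(\sum_k\mathbf w_kA_k\Big)^3\Big]\ge a^3.\qquad∎$$

**Theorem 4.** *Let $(V_s)_{s\in\mathbb{Z}^d}$ be a real-valued stationary field, let $\nu$ be symmetric and unimodal, and let $p=\sum_s\nu(s)I(V_s\ge V_0)$. Then $\mathbb{P}(p\le\alpha)\le\sqrt{2\alpha}$ for all $\alpha\ge0$. For uniform shifts with any $N\ge1$, no bound $C\sqrt\alpha$ with $C<\sqrt2$ holds for all $d$ and $\alpha$.*

**Proof.** Let $A_t$ indicate the event $\sum_s\nu(s)I(V_{t+s}\ge V_t)\le\alpha$. This field is stationary, jointly with $V$, and its mean is $a=\mathbb{P}(p\le\alpha)$. At least one of $V_s\ge V_0$ and $V_0\ge V_s$ holds, so

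$$\mathbb{E}[A_0A_s]\le\mathbb{E}[A_0I(V_s\ge V_0)]+\mathbb{E}[A_sI(V_0\ge V_s)].$$

By stationarity, the last term equals $\mathbb{E}[A_0I(V_{-s}\ge V_0)]$. Summing against the symmetric distribution $\nu$ gives

$$\sum_s\nu(s)\,\mathbb{E}[A_0A_s]\le2\,\mathbb{E}[A_0\,p]\le2\alpha a. \tag{6}$$

Lemma 3 now yields $a^3\le2\alpha a$, which is the stated bound.

For the constant, let $\theta_1,\dots,\theta_d$ be independent and uniform on $\{0,\dots,K-1\}$, and put

$$V_s=\sum_{i=1}^d n^{i-1}\big((s_i+\theta_i)\bmod K\big).$$

With probability at least $1-2Nd/K$, no coordinate wraps around within the window. In that event $V_s-V_0=\sum_in^{i-1}s_i$, which is odd in $s$ and vanishes within the window only at $s=0$. So $p=(1+n^{-d})/2$. Letting $K\to\infty$ and then $d\to\infty$ shows that $C\sqrt{1/2}\ge1$. ∎

**Corollary.** Let $X,Y^1,\dots,Y^d$ be mutually independent, with each $Y^i$ a segment of a stationary sequence. Let $V$ be measurable, and let $\nu$ be symmetric and unimodal on $\{-N,\dots,N\}$, where $N<T/2$. Then $\mathbb{P}(p\le\alpha)$ and $\mathbb{P}(\hat p\le\alpha)$ are both at most $\sqrt{2\alpha}$, for all $0<\alpha<1$ and $B\ge1$.

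**Proof.** Use the full stationary sequences to define $V_s$ for all $s\in\mathbb{Z}^d$. Shifting each $Y^i$ by its own fixed amount preserves the joint law of all the series. So $(V_s)$ is stationary, and Theorem 4 gives the bound for $p$.

Given the data, $\sum_jI(V_{S^j}\ge V_0)$ is binomial with parameters $B$ and $p$. It can be represented as $\sum_jI(U_j\le p)$, where the $U_j$ are uniform on $[0,1]$ and independent of each other and of the data. Let $k=\lfloor\alpha(B+1)\rfloor$. If $k=0$, then $\hat p>\alpha$ surely. Otherwise $\hat p\le\alpha$ exactly when $p$ is less than the order statistic $U_{(k)}$, whose mean is $k/(B+1)\le\alpha$. By the bound for $p$ and Jensen's inequality,

$$\mathbb{P}(\hat p\le\alpha)\le\mathbb{E}\sqrt{2U_{(k)}}\le\sqrt{2\alpha}.\qquad∎$$

It remains to show that a power-law correction is needed. We do so by finding the limiting error rate when a statistic is summed over many trials. From here on, $\nu$ is any symmetric distribution on $\{-N,\dots,N\}$, and $\rho=\min_\omega\hat\nu(\omega)$.

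**Theorem 5.** *Let $W^1,W^2,\dots$ be independent copies of a real stationary sequence $W$ of finite variance, and let $V_s=\sum_{i=1}^dW^i_{s_i}$. Put*

$$\bar W=\sum_t\nu(t)W_t,\qquad b=\mathbb{E}(W_0-\bar W)^2,\qquad c=\mathbb{E}\sum_t\nu(t)(W_t-\bar W)^2,$$

*and suppose that $c>0$. Then $b>0$ and, for $0<\alpha<1$,*

$$\lim_{d\to\infty}\mathbb{P}(p\le\alpha)=\bar\Phi\big(z_\alpha\sqrt{c/b}\big),\qquad\text{where}\quad\frac cb\ge\frac{1+\rho}{1-\rho}.$$

*If $W_t=\cos(\omega t+\theta)$, with $\theta$ uniform on $[0,2\pi)$ and $|\hat\nu(\omega)|<1$, then $c>0$ and $c/b=(1+\hat\nu(\omega))/(1-\hat\nu(\omega))$.*

**Proof.** We may assume that $W$ has mean zero. If $\sigma$ is its spectral measure, then

$$b=\int(1-\hat\nu)^2\,d\sigma,\qquad c=\mathbb{E}W_0^2-\mathbb{E}\bar W^2=\int(1-\hat\nu^2)\,d\sigma.$$

So $c>0$ implies $b>0$ and $\rho<1$. The lower bound on $c/b$ follows from $1+\hat\nu\ge\frac{1+\rho}{1-\rho}(1-\hat\nu)$. The claim for the cosine follows because its spectral measure is concentrated at $\pm\omega$.

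Let $S_1,S_2,\dots$ be drawn from $\nu$ independently of each other and of the data, and let $\xi_i=W^i_{S_i}-\bar W^i$. Given the data, the $\xi_i$ are independent with mean zero. By the strong law of large numbers, almost surely, for every integer $K\ge0$,

$$\frac1d\sum_{i=1}^d\mathbb{E}\big[\xi_i^2I(|\xi_i|>K)\mid\text{data}\big]\to\mathbb{E}\big[\xi_1^2I(|\xi_1|>K)\big].$$

The right side is $c$ when $K=0$ and tends to zero as $K\to\infty$, so Lindeberg's condition holds almost surely. The conditional distribution function of $(cd)^{-1/2}\sum_i\xi_i$ therefore converges uniformly to the standard normal one.

Put $Z_d=(bd)^{-1/2}\sum_i(W_0^i-\bar W^i)$. The event $V_S\ge V_0$ is the event $\sum_i\xi_i\ge Z_d\sqrt{bd}$, so

$$p-\bar\Phi\big(Z_d\sqrt{b/c}\big)\to0\quad\text{almost surely}.$$

By the ordinary central limit theorem, $Z_d$ converges in distribution to a standard normal $Z$. Thus $p$ converges in distribution to the continuous variable $\bar\Phi(Z\sqrt{b/c})$, which gives the stated limit. ∎

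**Corollary.** Let $E_\nu(\alpha)$ be the supremum of $\mathbb{P}(p\le\alpha)$ over all $d$, all association measures and all series satisfying the null.

(i) If $\nu$ is uniform with $N\ge1$, then $E_\nu(\alpha)>\alpha^{0.65}$ for all sufficiently small $\alpha$. When $N=1$, there is a constant $C>0$ such that, for small $\alpha$,

$$C\sqrt\alpha\,\big(\log(1/\alpha)\big)^{-1/4}\le E_\nu(\alpha)\le\sqrt{2\alpha}.$$

(ii) The ratio $E_\nu(\alpha)/\alpha$ is bounded if and only if $\hat\nu\ge0$, and in that case it is at most 2.

**Proof.** The fields in Theorem 5 arise from series satisfying the null: take $Y^i_t=W^i_{t-N}$, and let $V$ add the first entries of the $d$ segments. So whenever $|\hat\nu(\omega)|<1$,

$$E_\nu(\alpha)\ge\bar\Phi(z_\alpha\sqrt\gamma),\qquad\gamma=\frac{1+\hat\nu(\omega)}{1-\hat\nu(\omega)}.$$

Since $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, as $\alpha\to0$ this lower bound is of order

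$$\alpha^\gamma\big(\log(1/\alpha)\big)^{(\gamma-1)/2}. \tag{7}$$

For uniform shifts, $\hat\nu(\omega)=\sin(n\omega/2)/(n\sin(\omega/2))$. At $\omega=3\pi/n$ this lies in $(-1,-2/(3\pi)]$, so

$$\gamma\le\frac{3\pi-2}{3\pi+2}<0.65.$$

When $N=1$ it equals $-1/3$, so $\gamma=1/2$. With Theorem 4, this proves (i).

If $\hat\nu$ is negative somewhere, then by continuity it takes a value in $(-1,0)$. There $\gamma<1$, and (7) shows that $E_\nu(\alpha)/\alpha$ is unbounded.

Conversely, suppose that $\hat\nu\ge0$. Let $A$ and $a$ be as in the proof of Theorem 4, and let $\sigma$ now be the spectral measure of $A-a$. Then

$$\sum_s\nu(s)\,\mathbb{E}[A_0A_s]=a^2+\int\prod_{i=1}^d\hat\nu(\omega_i)\,d\sigma(\omega)\ge a^2.$$

Inequality (6) used only the symmetry of $\nu$, so $a^2\le2\alpha a$ and $a\le2\alpha$. ∎

**References**

Barber, R.F., and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

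Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Chikina, M., Frieze, A., and Pegden, W. (2017). Assessing significance in a Markov chain without mixing. *Proc. Natl. Acad. Sci. USA* 114, 2860–2864.

Dou, J., and Zhu, M. (2015). Reversed Hardy–Littlewood–Sobolev inequality. *Int. Math. Res. Not.* 2015, 9696–9726.

Harris, K.D. (2020). A shift test for independence in generic time series. arXiv preprint.

Hązła, J., Holenstein, T., and Mossel, E. (2018). Product space models of correlation: between noise stability and additive combinatorics. *Discrete Analysis*; arXiv:1509.06191.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 1062–1097.

Pipa, G., Wheeler, D.W., Singer, W., and Nikolić, D. (2008). NeuroXidence: reliable and efficient analysis of an excess or deficiency of joint-spike events. *J. Comput. Neurosci.* 25, 64–88.

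Platkiewicz, J., Stark, E., and Amarasingham, A. (2017). Spike-centered jitter can mistake temporal structure. *Neural Comput.* 29, 783–803.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14, 623–632.

Yao, S., and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

Yuan, A.E., and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biol.* 22, e3002758.
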